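# Safe Update Thresholds for Event-Triggered Distributed Filtering Under Sensor Additions and Quantized Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the distributed Kalman filter of He, Xue, Zhang and Fang, in which a sensor discards an observation unless it raises the local information by more than a threshold. We ask which thresholds keep the filter stable no matter which other sensors join the network. For time-invariant systems and sensors, under a non-resonance condition on the spectrum and a condition on the tuning, the critical value is given by an eigenvector test with one Riccati inequality per mode. Below this value, the mean square errors are bounded for every uniformly jointly connected switching network and all quantization steps. Above it, one suitably connected unbiased sensor makes the true mean square error diverge at every node. For time-varying systems with possibly singular transition matrices, a corresponding threshold is obtained. It is exact when the covariance inflation is small and added sensors may read the whole extended state. In the time-invariant setting, coarse quantization is shown to restore stability in an explicit range of thresholds. The thresholds are computed in closed form for a kinematic model.

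## 1. Introduction

A sensor network seldom stays as it was designed. Links fail, quantizers are retuned, and new sensors are attached to a filter that is already running. It is therefore useful to have stability conditions that survive such changes.

Distributed Kalman filters (DKFs) built on covariance intersection [2] suit this situation, since each node carries a bound on its own error covariance. When every observation is used, their stability under collective observability is known for fixed graphs [3,4] and, with nonsingular transition matrices, for time-varying graphs [5]. These conditions are preserved when a sensor is added. This agrees with the centralized fact that redundant sensors do not increase the error covariance [6].

With event triggering, the data that are used depend on the state of the filter. Variance-based triggering was analyzed in [7], and sufficient stability conditions for DKFs with triggered communication were given in [8,9]. He, Xue, Zhang and Fang [1] treated uncertain dynamics, biased observations, switching graphs and quantized messages together. To limit the effect of the biases, they let a sensor use an observation only if its information grows by more than $\tau$ in some direction. Their Theorem 5.1 proves stability for $\tau$ below a number $\vartheta$ derived from a discounted Gramian of the whole network. For their kinematic model, this number decays exponentially with the diameter of the graph (see Section 5). They note that a large $\tau$ can be harmful, but do not locate the boundary.

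This paper asks the following question. *Given a set of sensors, which thresholds are safe whatever else is connected to them?* A new sensor can indeed do harm. It may remove the uncertainty in all directions but one, and the other sensors may see that direction only obliquely. They then all fall silent, although together they could estimate it.

The main contributions are the following.

1. For time-invariant systems and sensors satisfying Assumption 4.1, we find the exact safe threshold $\tau_H$. For $\tau<\tau_H$, the filter is stable for all additional time-invariant sensors, admissible switching graphs and quantization steps. For $\tau>\tau_H$, one suitably connected unbiased sensor makes the true mean square error grow at least linearly at every node (Theorem 4.1).

2. For bounded time-varying systems, we give a safe threshold that is independent of the graph and the quantizers and needs no nonsingularity of the transition matrices. It is exact for small covariance inflation if added sensors may read the whole extended state (Theorems 3.1 and 3.2).

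3. In the setting of the first item, sufficiently coarse quantization gives stability up to a second threshold $\tau_Q$ (Theorem 4.2). If the system has no stable eigenvalue and $\tau_H<\tau<\tau_Q$, there is a divergent network that is stabilized by removing one sensor, or by making its quantizer worse (Corollary 4.1).

Compared with the sufficient conditions in [1,8,9], these results come with converses, and the converses concern the true error rather than its computed bound. Triggers can also be suppressed by false data [10]. Here all data are correct, so the effect is closer to Braess's paradox [11]. The tools we borrow are limiting systems [12], maximal solutions of Riccati inequalities [13] and the Skolem–Mahler–Lech theorem [14]. The last was applied to observability under data losses in [15], and the role of roots of unity in intermittent filtering appears in [16].

The paper is arranged as follows. Section 2 describes the model and the filter. Sections 3 and 4 treat time-varying and time-invariant systems. Section 5 gives examples and Section 6 concludes. The lemmas are proved in the Appendix.

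**Notations.** $|x|$ is the Euclidean norm, $|x|_M^2=x^TMx$, and $\|M\|$ is the spectral norm. Symmetric matrices are compared in the semidefinite order. For a subspace $U$, $\mathrm{Pr}(U)$ is the orthogonal projector onto $U$, and $MU=0$ means that $M$ annihilates $U$. The set $\{a,\dots,b\}$ is written $[a:b]$. We put $\inf\emptyset=\infty$ and $\max\emptyset=0$.

## 2. Model Description and Preliminaries

### 2.1 Network topology and model

The nodes form a finite set $\mathcal V$. At time $k$ they use a row stochastic matrix $[a_{ij}(k)]$, and node $i$ hears node $j$ if $a_{ij}(k)>0$.

**Assumption 2.1.** All $a_{ii}(k)$ are positive, and all nonzero weights are at least some $\underline a>0$. For some $L$, the union of the graphs over any $L$ consecutive instants is strongly connected.

We work with the extended system of [1],
$$X_{k+1}=A_kX_k+Du_k+\omega_k,\qquad y_{k,i}=H_{k,i}X_k+b_{k,i}+v_{k,i}.\tag{1}$$
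The vector $X_k\in\mathbb R^n$ stacks the plant state and the uncertain dynamics $f_k\in\mathbb R^p$, where $1\le p<n$. Moreover, $u_k=f_{k+1}-f_k$, $D=(0,I_p)^T$ and $\omega_k=(\bar\omega_k^T,0)^T$. The term $b_{k,i}$ is the observation bias.

We fix a subspace $\mathcal K$ that no sensor can read, that is, $H_{k,i}\mathcal K=0$. In [1], $\mathcal K=\operatorname{range}D$. The choice $\mathcal K=\{0\}$ imposes no restriction.

The noise is called *admissible* if two conditions hold.

- The second moment matrices of $\bar\omega_k,u_k,b_{k,i},v_{k,i}$ and the initial errors are bounded by $Q_k,\hat Q_k,B_{k,i},R_{k,i}$ and $P_{0,i}>0$, respectively.
- The variables of step $k$ are generated in the order: biases, observation noises, dithers, $\bar\omega_k$, $u_k$. Both $v_{k,i}$ and $\bar\omega_k$ have zero mean given the initial data and all earlier groups.

The *nominal* noise is the admissible case in which all biases vanish and $\bar\omega_k,u_k,v_{k,i}$ are zero-mean Gaussian with covariances $Q_k,\hat Q_k,R_{k,i}$. These variables are independent of one another, of the initial data and of the dithers.

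**Assumption 2.2.** $A_k$, $H_{k,i}$ and $B_{k,i}\ge0$ are bounded. $Q_k$, $\hat Q_k$ and $R_{k,i}$ are bounded above and below by positive multiples of the identity. The tuning parameters $\theta_{k,i},\mu_{k,i}$ are prescribed and lie in a compact subset of $(0,\infty)$.

### 2.2 The event-triggered filter

Put
$$c_{k,i}=\frac{\mu_{k,i}}{1+\mu_{k,i}},\qquad S_{k,i}=H_{k,i}^T(R_{k,i}+B_{k,i}/c_{k,i})^{-1}H_{k,i},$$
$$W_{k,i}=\operatorname{blockdiag}\{Q_{k-1},(1+1/\theta_{k,i})\hat Q_{k-1}\}.$$
Algorithm 2 of [1], with threshold $\tau\ge0$, has three steps.

*Prediction.* Node $i$ computes $\bar X_{k,i}=A_{k-1}\hat X_{k-1,i}$ and
$$\bar P_{k,i}=(1+\theta_{k,i})A_{k-1}P_{k-1,i}A_{k-1}^T+W_{k,i},\qquad Y_{k,i}=\bar P_{k,i}^{-1}.$$

*Update.* Node $i$ *fires*, written $\gamma_{k,i}=1$, if
$$\lambda_{\max}(S_{k,i}-c_{k,i}Y_{k,i})>\tau.\tag{2}$$
Otherwise it is *silent* and $\gamma_{k,i}=0$. With the indices omitted,
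$$\tilde P^{-1}=(1-\gamma c)Y+\gamma S,\quad K=\tilde PH^T(R+B/c)^{-1},\quad \tilde X=\bar X+\gamma K(y-H\bar X).$$

*Quantization and fusion.* Node $i$ computes
$$P_{k,i}^{-1}=\sum_ja_{ij}(k)\mathcal P_{k,ij}^{-1},\qquad \hat X_{k,i}=P_{k,i}\sum_ja_{ij}(k)\mathcal P_{k,ij}^{-1}\mathcal X_{k,ij},$$
where $(\mathcal X_{k,ii},\mathcal P_{k,ii})=(\tilde X_{k,i},\tilde P_{k,i})$.

For $j\ne i$, the vector $\mathcal X_{k,ij}$ is $\tilde X_{k,j}$ quantized entrywise with step $\Delta_j\ge 0$ and an independent uniform dither. The resulting error has zero conditional mean and squared norm at most $n\Delta_j^2$. The matrix $\mathcal P_{k,ij}$ is $\tilde P_{k,j}$ rounded entrywise with step $\Delta_j$, plus $\frac12n\Delta_j(2\Delta_j+1)I$. The rounding error has norm at most $n\Delta_j/2$, so
$$n\Delta_j^2I\le\mathcal P_{k,ij}-\tilde P_{k,j}\le n\Delta_j(\Delta_j+1)I,\qquad j\ne i.\tag{3}$$

All matrices and all $\gamma_{k,i}$ are deterministic. We fix $C_0$ with $Y_{k,i}\le W_{k,i}^{-1}\le C_0I$. The prediction has the variational form
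$$|z|^2_{Y_{k+1,i}}=\min_y\Big\{(1+\theta_{k+1,i})^{-1}|y|^2_{P_{k,i}^{-1}}+|z-A_ky|^2_{W_{k+1,i}^{-1}}\Big\}.\tag{4}$$
By (3) and the update,
$$|y|^2_{P_{k,i}^{-1}}\le\max_j|y|^2_{Y_{k,j}}\quad\text{if }\gamma_{k,j}S_{k,j}y=0\text{ for all }j.\tag{5}$$

### 2.3 Stability and deployments

Let $e_{k,i}=\hat X_{k,i}-X_k$.

**Definition 2.1.** The filter is *stable* if $\sup_{k,i}\|P_{k,i}\|<\infty$. It is *divergent* if, under the nominal noise, $\sup_kE|e_{k,i}|^2=\infty$ at every node.

The next lemma, proved in Appendix A, connects these notions. Its first part is a variant of [1, Lemma 4.1] that allows $u_k$ to be correlated with $\bar\omega_k$.

**Lemma 2.1.** Under Assumption 2.2, the following hold.

1) For every admissible noise, $E\{e_{k,i}e_{k,i}^T\}\le(1+\sup_{l,j}\theta_{l,j})P_{k,i}$. Thus a stable filter has bounded mean square errors.

2) There is $C$ such that, under the nominal noise, for all nodes $i$, times $l<k$ and vectors $\xi_l=0,\xi_{l+1},\dots,\xi_k$,
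$$|\xi_k|^2\le C\,E|e_{k,i}|^2\sum_{s=l+1}^k\Big(|\xi_s-A_{s-1}\xi_{s-1}|^2+\sum_j\gamma_{s,j}|\xi_s|^2_{S_{s,j}}\Big).$$

From now on, the plant and a nonempty set $\mathcal V_0$ of *core sensors*, with their tuning, are fixed.

**Definition 2.2.** A *deployment* is a choice of additional sensors, forming $\mathcal V\supseteq\mathcal V_0$, and of weights, quantization steps and initial matrices, such that Assumptions 2.1 and 2.2 hold. Its *inflation* is $\sup_{k,i}(1+\theta_{k,i})(1+\mu_{k,i})$.

## 3. Safe Threshold: Time-Varying Systems

### 3.1 Visibility of trajectories

For $W>0$ and a subspace $U$, define $J_W(U)$ by
$$|z|^2_{J_W(U)}=\min_{u\in U}|z-u|^2_{W^{-1}}.$$
It is the largest positive semidefinite matrix below $W^{-1}$ that annihilates $U$. For the line through $x\ne0$ we write $J_W(x)$, which depends continuously on $(W,x)$.

The *visibility* of $x\ne0$ to sensor $i$ is
$$\sigma_{k,i}(x)=\begin{cases}\lambda_{\max}\big(S_{k,i}-c_{k,i}J_{W_{k,i}}(x)\big),&S_{k,i}x\ne0,\\0,&S_{k,i}x=0.\end{cases}$$
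The first line is the left side of (2) for a node that knows nothing along $x$ and otherwise knows as much as the process noise permits. We have $\sigma_{k,i}(x)\ge|x|^2_{S_{k,i}}/|x|^2$. Visibility is a nonnegative continuous function times the indicator of an open set, so it is lower semicontinuous in $(S,c,W,x)$.

A *limit system* is a sequence $(A^\infty_{t-1},W^\infty_{t,i},S^\infty_{t,i},c^\infty_{t,i})_{t\le0,\,i\in\mathcal V_0}$ obtained as the termwise limit of the data at times $k_m+t$, for some $k_m\to\infty$. Its visibilities are written $\sigma^\infty_{t,i}$. The set of limit systems is closed under backward shifts and termwise limits. For periodic data it consists of the shifts of the data.

For $\rho\ge1$, a *$\rho$-trajectory* of a limit system is a sequence $(x_t)_{t\le0}$ with
$$x_t=A^\infty_{t-1}x_{t-1},\qquad x_0\ne0,\qquad\sup_{t\le0}\rho^t|x_t|^2<\infty.$$
Define
$$\tau^*(\rho)=\inf\ \sup_{t\le0}\ \max_{i\in\mathcal V_0}\sigma^\infty_{t,i}(x_t),\qquad\tau^*=\tau^*(1),\tag{6}$$
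where the infimum runs over all limit systems and their $\rho$-trajectories. Neither the graph nor the quantizers appear in (6).

The next lemma, proved in Appendix B, says that an unstable filter misses one and the same trajectory at all nodes. It holds for arbitrary firing sequences.

**Lemma 3.1.** Suppose a deployment with inflation at most $\rho$ is not stable. Then there are $k_m\to\infty$ such that, for each $t\le0$, the data of all nodes and the quantities $Y_{k_m+t,j}$, $\gamma_{k_m+t,j}$ converge. The resulting limit system has a $\rho$-trajectory with
$$Y^\infty_{t,j}x_t=0,\qquad\gamma^\infty_{t,j}S^\infty_{t,j}x_t=0\qquad\text{for all }t\le0,\ j\in\mathcal V.$$

### 3.2 Stability

**Theorem 3.1.** If $\tau<\tau^*(\rho)$, then every deployment with inflation at most $\rho$ is stable. Furthermore, $\tau^*(\rho)\uparrow\tau^*$ as $\rho\downarrow1$.

**Proof.** Suppose the deployment is not stable, and take the trajectory of Lemma 3.1. Fix $t\le0$ and $i\in\mathcal V_0$.

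If $\gamma^\infty_{t,i}=1$, then $S^\infty_{t,i}x_t=0$, so $\sigma^\infty_{t,i}(x_t)=0$.

If $\gamma^\infty_{t,i}=0$, then (2) gives $\lambda_{\max}(S^\infty_{t,i}-c^\infty_{t,i}Y^\infty_{t,i})\le\tau$. The matrix $Y^\infty_{t,i}$ lies below $(W^\infty_{t,i})^{-1}$ and annihilates $x_t$. Hence $Y^\infty_{t,i}\le J_{W^\infty_{t,i}}(x_t)$, and $\sigma^\infty_{t,i}(x_t)\le\tau$.

Therefore $\tau^*(\rho)\le\tau$, which proves the first claim.

The function $\tau^*(\rho)$ is nonincreasing. Let $\rho_m\downarrow1$, and suppose that $\tau^*(\rho_m)<b$ for all $m$. Choose $\rho_m$-trajectories whose visibilities are all at most $b$. Shift each to an instant at which $\rho_m^t|x_t|^2$ is at least half its supremum, and normalize. This gives $|x_0|=1$ and $|x_t|^2\le2\rho_m^{-t}$.

A subsequence converges termwise to a $1$-trajectory of a limit system. By lower semicontinuity, its visibilities are at most $b$. Thus $\tau^*\le b$. ∎

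**Remark 3.1.** Suppose that (1) with the core sensors is uniformly collectively observable, as assumed in [1]. The bound $\sigma\ge|x|_S^2/|x|^2$ and the boundedness of $A_k$ then give $\tau^*(\rho)>0$ for every $\rho$. So, under Assumption 2.2, Theorem 3.1 recovers the stability statement of [1, Theorem 5.1] without its $L$-step supporting sequence. Every $A_k$ may be singular.

### 3.3 Divergence caused by one sensor

**Theorem 3.2.** Let $\mathcal K=\{0\}$ and $\tau>\tau^*$. Add a node $0$ with any tuning allowed by Assumption 2.2. Take any quantization steps at the core nodes, and any weights satisfying Assumption 2.1 with $a_{i0}(k)>0$ for all $i,k$. Then there are orthogonal projectors $H_{k,0}$ such that, with $B_{k,0}=0$ and $R_{k,0}=I/\kappa$, the filter is divergent whenever $\kappa$ is large enough and $\Delta_0$ is small enough.

**Proof.** Choose $\delta>0$, a limit system along $(k_m)$, and a $1$-trajectory with $|x_0|=1$, $|x_t|\le M$ and all visibilities at most $\tau-2\delta$.

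Pass to a subsequence so that the windows $[k_m-m:k_m]$ are disjoint sets of positive integers. By convergence, we may also require the following for $k=k_m+t$, $-m<t\le0$ and $i\in\mathcal V_0$.

- (a) $A_{k-1}x_{t-1}\ne0$ and $|A_{k-1}x_{t-1}-x_t|\le1/m$.
- (b) If $S^\infty_{t,i}x_t=0$, then $|x_t|_{S_{k,i}}\le1/m$.
- (c) If $S^\infty_{t,i}x_t\ne0$, then $\lambda_{\max}\big(S_{k,i}-c_{k,i}J_{W_{k,i}}(A_{k-1}x_{t-1})\big)\le\tau-\delta$.

Put $H_{k,0}=\mathrm{Pr}(x_t^\perp)$ for $k=k_m+t$, $t\in[-m:0]$, and $H_{k,0}=0$ elsewhere. Let $\kappa>\tau+C_0$.

Fix such a $k$ and write $H=H_{k,0}$. Since $S_{k,0}=\kappa H\ne0$, node $0$ fires, and $H\tilde P_{k,0}H\le I/\kappa$. By (3) and $P_{k,i}\le\mathcal P_{k,i0}/\underline a$,
$$HP_{k,i}H\le\varepsilon I,\qquad\varepsilon=\big(1/\kappa+n\Delta_0(\Delta_0+1)\big)/\underline a.$$
It follows that
$$P_{k,i}\le2HP_{k,i}H+2(I-H)P_{k,i}(I-H)\le2\varepsilon I+\beta x_tx_t^T$$
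for some finite $\beta$. Consequently,
$$\bar P_{k+1,i}\le(1+C_1\varepsilon)W_{k+1,i}+\beta'(A_kx_t)(A_kx_t)^T,$$
where $\beta'<\infty$ and $C_1$ does not depend on $k$, $\kappa$ or $\Delta_0$. For $t<0$, inversion gives
$$Y_{k+1,i}\ge(1+C_1\varepsilon)^{-1}J_{W_{k+1,i}}(A_kx_t)\ge J_{W_{k+1,i}}(A_kx_t)-C_0C_1\varepsilon I.$$
If $C_0C_1\varepsilon\le\delta$, every sensor in case (c) is therefore silent.

Apply Lemma 2.1 with $l=k_m-m$ and $\xi_{k_m+t}=(1+t/m)x_t$. Node $0$ contributes nothing to the sum. By (a) and (b), the sum is at most $((M+1)^2+|\mathcal V_0|)/m$. Since $|\xi_{k_m}|=1$, we obtain $E|e_{k_m,i}|^2\to\infty$ at every node. ∎

## 4. Safe Threshold: Time-Invariant Systems

The sensor in Theorem 3.2 varies with time and may read $f_k$. This section removes both freedoms. The subspace $\mathcal K$ is now arbitrary, so the sensor model of [1] is included.

Let $A$, $Q$ and $\hat Q$ be constant. A deployment is *time-invariant* if every node has constant $H_i,R_i,B_i,\mu_i$, all nodes use the same constant $\theta$, and the following assumption holds. The graph may still switch. We write $\alpha=1+\theta$ and $W=W_{k,i}$, and we take the core sensors to meet these requirements.

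**Assumption 4.1.**

1) No ratio of two distinct eigenvalues of $A$ of modulus at least one is a root of unity.

2) $\alpha(1+\mu_i)|\lambda|^2<1$ for every node $i$ and every eigenvalue $\lambda$ with $|\lambda|<1$.

The first condition excludes aliasing between eigenvalues. The second holds for small $\theta$ and $\mu_i$, and is void for chains of integrators.

Let $U_+$ be the real invariant subspace of $A$ associated with the eigenvalues of modulus at least one, and let $A_+$ be the restriction of $A$ to it. A *mode* is a subspace $U=\operatorname{span}\{\operatorname{Re}v,\operatorname{Im}v\}$, where $v$ is an eigenvector of $A_+$. Node $i$ *sees* $U$ if $S_iU\ne0$.

### 4.1 An eigenvector test

The next two lemmas are proved in Appendices C and D. The first again holds for arbitrary firing sequences.

**Lemma 4.1.** Consider a time-invariant deployment.

1) If it is not stable, there are a mode $U$ and arbitrarily long time intervals on which all nodes that see $U$ are silent.

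2) If all nodes that see a mode $U$ are silent on $[l+1:k]$, then $E|e_{k,i}|^2\ge(k-l)/C$ at every node under the nominal noise, with $C$ independent of $k$ and $l$.

In particular, every time-invariant deployment is either stable or divergent.

We next determine how much a node can know while a mode $U$ is not being measured. Consider the Riccati inequality
$$|z|_Z^2\le\alpha^{-1}|y|_Z^2+|z-Ay|^2_{W^{-1}}\qquad\text{for all }z\in\mathbb R^n,\ y\in U+\mathcal K,\tag{7}$$
which is a linear matrix inequality in $Z\ge0$. Put $Z^{(0)}=W^{-1}$ and
$$|z|^2_{Z^{(m+1)}}=\min_{y\in U+\mathcal K}\big\{\alpha^{-1}|y|^2_{Z^{(m)}}+|z-Ay|^2_{W^{-1}}\big\}.$$

**Lemma 4.2.**

1) The matrices $Z^{(m)}$ decrease to the largest solution $Z_U$ of (7). It satisfies $Z_U\le J_W(U)$, with equality if $\mathcal K=\{0\}$.

2) Let $H_0=\mathrm{Pr}((U+\mathcal K)^\perp)$. For every $\varepsilon>0$ there are $q\in(0,1)$ and $\kappa_0>0$ such that, for all $y,z\in\mathbb R^n$,
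$$|z|^2_{Z_U}\le q\alpha^{-1}|y|^2_{Z_U}+\kappa_0|H_0y|^2+(1+\varepsilon)|z-Ay|^2_{W^{-1}}.\tag{8}$$

Define
$$\tau_H=\inf_{\text{modes }U}\ \max\big\{\lambda_{\max}(S_i-c_iZ_U):\ i\in\mathcal V_0\text{ sees }U\big\}.\tag{9}$$

**Theorem 4.1.** Under Assumption 4.1, the following hold.

1) If $\tau<\tau_H$, every time-invariant deployment is stable.

2) If $\tau>\tau_H$, there is a time-invariant deployment with a fixed graph and one additional unbiased sensor such that, under the nominal noise,
$$\liminf_{k\to\infty}k^{-1}E|e_{k,i}|^2>0\quad\text{at every node}.$$
The initial matrices and the quantization steps of the core nodes can be arbitrary.

**Proof.** 1) Suppose the deployment is not stable. Take $U$ and a silent interval $[l:l+m]$ from Lemma 4.1. Every node that fires in this interval annihilates $U+\mathcal K$. Starting from $Y_{l,j}\le W^{-1}$, induction with (4) and (5) gives $Y_{l+m,j}\le Z^{(m)}$ for all nodes $j$.

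A core sensor $i$ that sees $U$ is silent at time $l+m$. Hence $\lambda_{\max}(S_i-c_iZ^{(m)})\le\tau$. Letting $m\to\infty$ yields $\tau_H\le\tau$.

2) Choose a mode $U$ and $\varepsilon>0$ such that
$$\lambda_{\max}\big(S_i-c_iZ_U/(1+\varepsilon)\big)\le\tau\tag{10}$$
for every core sensor $i$ that sees $U$. Take $H_0,q,\kappa_0$ from Lemma 4.2, and choose $\beta\in(0,1)$ with $\beta^3>q$.

Add a node $0$ with observation matrix $H_0$, $B_0=0$ and $R_0=I/\kappa$, where
$$\kappa>\max\{\tau+C_0,\ \alpha\kappa_0/\beta^3\}.$$
This node annihilates $\mathcal K$ and does not see $U$. Choose $\mu_0$ so small that $1-c_0\ge\beta$ and Assumption 4.1 holds. Take fixed weights satisfying Assumption 2.1 with $a_{i0}\ge\beta$ for all nodes $i$, including $i=0$.

Node $0$ always fires unless $H_0=0$. In both cases,
$$\beta(Y_{k,0}+\kappa H_0)\le\tilde P_{k,0}^{-1}\le(C_0+\kappa)I.$$
By the upper bound and (3), a sufficiently small $\Delta_0$ gives $\mathcal P_{k,i0}\le\tilde P_{k,0}/\beta$ for all $k$. Therefore
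$$P_{k,i}^{-1}\ge\beta^3(Y_{k,0}+\kappa H_0)\qquad\text{for all }k\ge1\text{ and all }i.$$

Suppose that $Y_{k,0}\ge\ell Z_U$ with $\ell>0$, and put $\ell'=\min\{\beta^3\ell/q,\ 1/(1+\varepsilon)\}$. The expression minimized in (4) is at least
$$\beta^3\ell\alpha^{-1}|y|^2_{Z_U}+\kappa_0|H_0y|^2+|z-Ay|^2_{W^{-1}}.$$
By (8), this is at least $\ell'|z|^2_{Z_U}$. Thus $Y_{k+1,i}\ge\ell'Z_U$ at every node.

Since $Y_{1,0}>0$, the induction starts with some $\ell>0$. Since $\beta^3/q>1$, the factor reaches $1/(1+\varepsilon)$ after finitely many steps and stays there. From then on, (10) shows that no node that sees $U$ ever fires. Part 2) of Lemma 4.1 completes the proof. ∎

**Remark 4.1.** Since $Z_UU=0$, we have $\tau_H\ge\min_v\max_{i\in\mathcal V_0}v^*S_iv$, where $v$ runs over the unit eigenvectors of $A_+$. By the Hautus test [17], $\tau_H>0$ exactly when the core sensors are collectively detectable. If the eigenvalues of $A_+$ have geometric multiplicity one, there are at most $n$ modes. Each $Z_U$ is then found by maximizing $\operatorname{tr}Z$ subject to (7).

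### 4.2 Effect of quantization

The added sensor does its harm by being informative. Coarse quantization limits what a node can learn from its neighbors, and so protects the trigger. Put
$$s_i=\max_{z\in U_+,\,|z|=1}|z|^2_{S_i},\qquad\Gamma=\sup_{m\ge1}\alpha^{-m}\|A_+^{-m}\|^2<\infty,$$
$$\tau_Q=\inf_{\text{modes }U}\max\{s_i:\ i\in\mathcal V_0\text{ sees }U\}.$$

**Theorem 4.2.** Under Assumption 4.1, the following hold.

1) If $\Delta>0$ and $\tau+\Gamma/(n\Delta^2)<\tau_Q$, every time-invariant deployment whose quantization steps are all at least $\Delta$ is stable.

2) If $U_+=\mathbb R^n$ and $\tau\ge\tau_Q$, every time-invariant deployment with $\mathcal V=\mathcal V_0$ is divergent.

**Proof.** 1) Suppose the deployment is not stable, and take $U$ and $[l:l+m]$ from Lemma 4.1. Let the core sensor $i$ see $U$. While it is silent, (3) gives
$$P_{k,i}^{-1}\le a_{ii}(k)Y_{k,i}+(1-a_{ii}(k))(n\Delta^2)^{-1}I.$$
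Hence, by (4),
$$|Ay|^2_{Y_{k+1,i}}\le\alpha^{-1}\max\big\{|y|^2_{Y_{k,i}},\ |y|^2/(n\Delta^2)\big\}.$$
Iterating, we obtain for every unit vector $z\in U_+$
$$|z|^2_{Y_{l+m,i}}\le\max\big\{C_0\alpha^{-m}\|A_+^{-m}\|^2,\ \Gamma/(n\Delta^2)\big\}.$$
The first term tends to zero as $m\to\infty$. Silence at time $l+m$ therefore implies $s_i\le\tau+\Gamma/(n\Delta^2)$. This holds for every core sensor that sees $U$, contrary to the hypothesis.

2) Here $s_i=\lambda_{\max}(S_i)$. The infimum defining $\tau_Q$ ranges over finitely many values, so some mode attains it. By (2), the sensors that see this mode never fire, and Lemma 4.1 applies. ∎

**Corollary 4.1.** Let Assumption 4.1 hold, $U_+=\mathbb R^n$ and $\tau_H<\tau<\tau_Q$. There is a divergent time-invariant deployment on $\mathcal V_0\cup\{0\}$ that becomes stable after either of the following changes:

- the quantization step of node $0$ is increased sufficiently;
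- node $0$ is removed, and the core nodes use any weights satisfying Assumption 2.1.

**Proof.** In Theorem 4.1, give the core nodes a step $\Delta$ with $\tau+\Gamma/(n\Delta^2)<\tau_Q$. After either change, Theorem 4.2 applies. ∎

Table 1 collects the conclusions for $U_+=\mathbb R^n$, in which case $\tau_H\le\tau_Q$.

**Table 1.** Time-invariant deployments without stable eigenvalues.

| Threshold | Conclusion |
|---|---|
| $\tau<\tau_H$ | Stable for all added sensors, graphs and quantizers |
| $\tau_H<\tau<\tau_Q$ | Stable under coarse quantization, divergent with one suitable finely quantized sensor |
| $\tau\ge\tau_Q$ | The core sensors alone diverge on every graph |

**Remark 4.2.** Lemma 4.1 suggests a cheaper remedy than coarse quantization. Force each sensor with $\lambda_{\max}(S_i)>\tau$ to fire at least once in every $T$ steps, for any fixed $T$. Every time-invariant deployment is then stable as soon as these sensors see all modes. Sensors with $\lambda_{\max}(S_i)\le\tau$ are still never used, so their biases never enter the estimates.

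## 5. Examples

### 5.1 The kinematic model

Consider the tracking model of [1, Section 6] with $r\ge2$ axes. The extended state consists of positions, velocities and uncertain accelerations:
$$A=\begin{pmatrix}I_r&TI_r&0\\0&I_r&TI_r\\0&0&I_r\end{pmatrix},\qquad Q=\operatorname{blockdiag}\{wI_r,w'I_r\},\qquad\mathcal K=\operatorname{range}D.$$
Core sensor $i\in[1:r]$ reads the $i$th position. Thus $S_i=s\,h_ih_i^T$, where $h_i$ is the $i$th coordinate vector. Let all $c_i$ equal $c$, and put $g=c/w$. Assumption 4.1 holds, and the modes are the lines spanned by $(v,0,0)$ with $|v|=1$.

The matrix $Z'=\operatorname{blockdiag}\{(I-vv^T)/w,0,0\}$ lies below $W^{-1}$ and annihilates $A(U+\mathcal K)$. It therefore solves (7), and $Z'\le Z_U\le J_W(U)$. Both bounds give the same value of $\lambda_{\max}(S_i-cZ)$. A computation in the plane spanned by $h_i$ and $(v,0,0)$ shows that this value is $\psi(v_i^2)$, where
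$$\psi(\chi)=\tfrac12\Big(s-g+\sqrt{(s-g)^2+4sg\chi}\Big).$$
Since $\psi$ is increasing and $\min_v\max_iv_i^2=1/r$,
$$\tau_H=\psi(1/r)<\tau_Q=s.$$

In this example the core sensors alone are stable for every $\tau<s$, even with exact communication. Otherwise, by Lemma 4.1, some sensor $i$ would be silent on arbitrarily long intervals. No other sensor reads $h_i$, and $Ah_i=h_i$. So (4) and (5) give $|h_i|^2_{Y_{k,i}}\le\alpha^{-m}/w$ after $m$ silent steps. The sensor must then fire once $s-g\alpha^{-m}>\tau$, which is a contradiction.

For $\psi(1/r)<\tau<s$, the sensor of Theorem 4.1 reads the velocities and the differences between positions. Its arrival silences all position sensors, and the error in their common offset grows without bound.

The values in [1] are $w=R_i=B_i=4$ and $\mu_i=0.3$. They give $s=3/64$, $g=3/52$ and
$$\tau_H=\frac{\sqrt{81+7488/r}-9}{1664}<\frac1{4r}.$$
For $r=2$, we have $\tau_H\approx0.0318$ and $\tau_Q\approx0.0469$. For $r=100$, we have $\tau_H\approx0.0021$, while $\tau_Q$ is unchanged.

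For comparison, add non-sensing relay nodes so that some node lies at distance $d$ from sensor 1. The bound $\vartheta$ in the proof of [1, Theorem 5.1] is the ratio of a lower bound for one discounted Gramian to an upper bound for another. The discount is at most $1/(1+\mu_1)$. Evaluating both Gramians at $h_1$ gives $\vartheta\le s(1+\mu_1)^{1-d}$. The threshold $\tau_H$ does not depend on $d$.

### 5.2 The two safe thresholds can differ

Let $n=3$, $\mathcal K=\{0\}$ and $W=wI$. Let $A$ rotate the first two coordinates by an irrational multiple of $\pi$ and fix the third. Take $S_1=s\operatorname{diag}(1,1,0)$ and $S_2=s\operatorname{diag}(0,0,1)$, with a common $c$.

The modes are the plane of rotation and its axis, so $\tau_H=s$. Along the trajectory through $(1,0,1)^T$, both visibilities equal $\psi(1/2)$. Hence $\tau^*\le\psi(1/2)<\tau_H$. For thresholds between $\psi(1/2)$ and $s$, a time-varying sensor can destabilize the filter, although no collection of time-invariant sensors can.

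## 6. Conclusion

We determined which update thresholds keep the event-triggered filter of [1] stable when sensors are added. Under Assumption 4.1, the critical value for time-invariant deployments is $\tau_H$, and coarse quantization gives stability up to $\tau_Q$. For time-varying systems, $\tau^*(\rho)$ bounds a safe range, and its limit $\tau^*$ is sharp when added sensors are unrestricted.

The boundary cases $\tau=\tau_H$ and $\tau=\tau^*$ are not decided here. A particular network may remain stable above these values, as Section 5.1 shows. The stability proofs use compactness and give no a priori value of $\sup_k\|P_{k,i}\|$, although the online bound of Lemma 2.1 remains available.

## Appendix A. Proof of Lemma 2.1

1) Let $C_2=1+\sup_{l,j}\theta_{l,j}$. We show by induction that the second moment of each error is at most $C_2$ times the corresponding matrix. Indices are omitted.

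In the prediction, $\bar e=(Ae-\omega)-Du$, and $\omega$ is uncorrelated with $e$. Young's inequality gives
$$E\{\bar e\bar e^T\}\le(1+\theta)\big(C_2APA^T+E\{\omega\omega^T\}\big)+(1+1/\theta)D\hat QD^T\le C_2\bar P.$$

A silent node leaves its error and matrix unchanged. At a firing node, $\tilde e=(I-KH)\bar e+Kb+Kv$, and $v$ is uncorrelated with $\bar e$ and $b$. By the Joseph form of $\tilde P$,
$$E\{\tilde e\tilde e^T\}\le C_2(1+\mu)(I-KH)\bar P(I-KH)^T+K(R+B/c)K^T\le C_2\tilde P.$$

By (3), the error $e_{ij}$ of a received message satisfies $E\{e_{ij}e_{ij}^T\}\le C_2\mathcal P_{ij}$. For any vector $h$, Jensen's inequality gives
$$E(h^Te_i)^2\le\sum_ja_{ij}E(h^TP_i\mathcal P_{ij}^{-1}e_{ij})^2\le C_2h^TP_ih.$$

2) Put $w_s=Du_{s-1}+\omega_{s-1}$. Under the nominal noise,
$$\bar e_{s,j}=A_{s-1}e_{s-1,j}-w_s,\qquad\tilde e_{s,j}=\bar e_{s,j}+\gamma_{s,j}K_{s,j}(v_{s,j}-H_{s,j}\bar e_{s,j}).$$
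The fusion combines these errors and the quantization errors with deterministic matrices that sum to $I$.

Let $\zeta$ stack the $w_s$, and those $v_{s,j}$ with $\gamma_{s,j}=1$, for $l<s\le k$. Then $e_{k,i}=\Psi\zeta+\eta$, where $\Psi$ is deterministic and $\eta$ is a linear combination of the $e_{l,j}$ and the quantization errors. These terms are uncorrelated with $\zeta$. Hence
$$E|e_{k,i}|^2\ge\underline q\operatorname{tr}(\Psi\Psi^T),$$
where $\underline q>0$ is a common lower bound for $Q_s$, $\hat Q_s$ and $R_{s,j}$.

Now drive the same linear recursion with zero errors at time $l$, zero quantization errors, $w_s=A_{s-1}\xi_{s-1}-\xi_s$ and $v_{s,j}=H_{s,j}\xi_s$. By induction, every node has error $\xi_s$ at time $s$. Calling this input $\zeta^0$, we get
$$|\xi_k|^2=|\Psi\zeta^0|^2\le\operatorname{tr}(\Psi\Psi^T)|\zeta^0|^2.$$
Assumption 2.2 bounds $|H_{s,j}\xi|^2$ by a constant times $|\xi|^2_{S_{s,j}}$, and the claim follows. ∎

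**Remark A.1.** The divergence results do not depend on $f_k$ being random. Fix a node. Their proofs show that the sum of squares of the gains from all past noises to $e_{k,i}$ is unbounded in $k$. If the part due to the $u_s$ is bounded, then $u_s\equiv0$ already gives an unbounded mean square error. Otherwise, the uniform boundedness principle gives an arbitrarily small deterministic sequence $(u_s)$ for which the mean error is unbounded.

## Appendix B. Proof of Lemma 3.1

Let $r_k=\max_i\|P_{k,i}\|$. Choose $k_m\to\infty$ with $r_{k_m}=\max_{k\le k_m}r_k\to\infty$. By a diagonal argument, we may assume that the data, the tuning parameters, the weights, $Y$ and $\gamma$ converge at times $k_m+t$ for each $t\le0$. We may also assume that
$$P_{k_m+t,i}/r_{k_m}\to\Pi_{t,i},\qquad\tilde P_{k_m+t,i}/r_{k_m}\to\tilde\Pi_{t,i}.$$
We omit the superscript $\infty$. The limit weights satisfy Assumption 2.1. Also, $\Pi_{t,i}\le I$ and $\max_i\|\Pi_{0,i}\|=1$.

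Before the limit, we have $\tilde P_j\le(1+\mu_j)\bar P_j$ and $a_{ij}P_i\le\mathcal P_{ij}$. Convexity of the matrix inverse gives $P_i\le\sum_ja_{ij}\mathcal P_{ij}$. The process noise and the quantization terms vanish after normalization, so
$$\tilde\Pi_{t,j}\le\rho A_{t-1}\Pi_{t-1,j}A_{t-1}^T,\quad a_{ij}(t)\Pi_{t,i}\le\tilde\Pi_{t,j},\quad\Pi_{t,i}\le\sum_ja_{ij}(t)\tilde\Pi_{t,j}.\tag{11}$$
Similarly, $Y\bar P=I$ and $\gamma S^{1/2}\tilde PS^{1/2}\le I$ yield
$$Y_{t,j}A_{t-1}\Pi_{t-1,j}A_{t-1}^T=0,\qquad\gamma_{t,j}S_{t,j}\tilde\Pi_{t,j}=0.\tag{12}$$

Let $V_{t,i}=\operatorname{range}\Pi_{t,i}$. By (11),
$$V_{t,i}\subseteq\operatorname{range}\tilde\Pi_{t,j}\subseteq A_{t-1}V_{t-1,j}\qquad\text{if }a_{ij}(t)>0.\tag{13}$$
Taking $j=i$ shows that $\dim V_{t,i}$ is nonincreasing in $t$. So there is $T\le0$ such that, for every $i$, it equals a constant $d_i$ for all $t\le T$. Some $d_i$ is positive. By (13), $d_i\le d_j$ whenever $a_{ij}(t)>0$ for some $t\le T$. Joint strong connectivity makes all $d_i$ equal.

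The inclusions in (13) are therefore equalities for $t\le T$. In particular, $A_{t-1}$ maps $V_{t-1,i}$ bijectively onto $V_{t,i}$, and $V_{t,i}=V_{t,j}$ whenever $a_{ij}(t)>0$. Such an equality persists forward up to time $T$. Connectivity over the $L$ instants ending at $t$ then shows that $V_{t,i}=V_t$ is independent of $i$.

By (12), both $Y_{t,j}$ and $\gamma_{t,j}S_{t,j}$ annihilate $V_t$ for all $j$ and all $t\le T$.

Fix a node $i$ and choose $x_T\ne0$ with $x_Tx_T^T\le\Pi_{T,i}$. For $t<T$, let $x_t$ be its unique preimage in $V_t$ under $\Phi=A_{T-1}\cdots A_t$. Iterating (11) and using $\Pi_{t,j}\le\mathrm{Pr}(V_t)$ gives
$$x_Tx_T^T\le\rho^{T-t}\Phi\,\mathrm{Pr}(V_t)\Phi^T.$$
Since $\Phi$ is injective on $V_t$, there is $h$ with $\mathrm{Pr}(V_t)\Phi^Th=x_t$. Evaluating the inequality at $h$ gives $|x_t|^4\le\rho^{T-t}|x_t|^2$. Thus $\rho^t|x_t|^2$ is bounded. Replacing $k_m$ by $k_m+T$ finishes the proof. ∎

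## Appendix C. Proof of Lemma 4.1

We use the following form of the Skolem–Mahler–Lech theorem [14]. Let $\lambda_1,\dots,\lambda_d$ be distinct nonzero complex numbers such that no ratio of two of them is a root of unity. Let $p_1,\dots,p_d$ be complex polynomials, not all zero. Then $\sum_\nu p_\nu(s)\lambda_\nu^s$ vanishes for only finitely many $s\in\mathbb N$.

1) Apply Lemma 3.1 with $\rho=\alpha\max_j(1+\mu_j)$. For $t'<t$, we have $x_t=A^{t-t'}x_{t'}$ and $|x_{t'}|=O(\rho^{-t'/2})$. Let $t'\to-\infty$. By part 2) of Assumption 4.1, the stable component of $x_t$ vanishes. Thus $x_t=A_+^tx_0$.

The span of all $x_t$ is a nonzero subspace invariant under $A_+^{-1}$, so it contains a mode $U$. Let node $j$ see $U$. Then some entry of $S_jA_+^{-s}x_0$ is not identically zero for $s\in\mathbb N$. By part 1) of Assumption 4.1, this entry has finitely many zeros.

Since $\gamma^\infty_{t,j}S_jx_t=0$, there is $T$ such that $\gamma^\infty_{t,j}=0$ for all $t\le T$ and all $j$ that see $U$. The indicators take only two values. On any finite set of instants they therefore equal their limits for large $m$. This gives the required intervals.

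2) Take a unit vector $z\in U$. The restriction of $A$ to $U$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus at least one. Hence $M=\sup_{m\ge0}|A_+^{-m}z|$ is finite.

Apply Lemma 2.1 with $\xi_s=\frac{s-l}{k-l}A_+^{s-k}z$. All observation terms vanish, and the remaining sum is at most $M^2/(k-l)$. ∎

## Appendix D. Proof of Lemma 4.2

1) The recursion preserves order, and $y=0$ gives $Z^{(1)}\le Z^{(0)}$. Thus $Z^{(m)}$ decreases to a limit $Z_U\ge0$, which satisfies (7). Any solution $Z$ of (7) satisfies $Z\le W^{-1}$, and then $Z\le Z^{(m)}$ for all $m$ by induction.

Taking $z=Ay$ with $y\in U$ in (7) and iterating gives
$$|z|^2_{Z_U}\le\alpha^{-m}|A_+^{-m}z|^2_{Z_U}\to0,\qquad z\in U.$$
Hence $Z_UU=0$ and $Z_U\le J_W(U)$. If $\mathcal K=\{0\}$, then $J_W(U)$ solves (7) because $AU=U$.

2) Write $Z=Z_U$ and $F=U+\mathcal K$. First let $y\in F$, and put
$$a^2=\alpha^{-1}|y|_Z^2,\qquad b=|z-Ay|_{W^{-1}}.$$
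Let $y_1\in F$ be the component of $y$ orthogonal to $F\cap\ker Z$. The form $Z$ is positive definite on this orthogonal complement in $F$. Hence $|Ay_1|^2_{W^{-1}}\le Ca^2$ for a constant $C$.

For $0<h<1$, apply (7) to $y-hy_1$. Using $2\sqrt C\,ab\le a^2+Cb^2$, we get
$$|z|_Z^2\le(1-h)^2a^2+(b+h\sqrt C\,a)^2\le\big(1-h+(1+C)h^2\big)a^2+(1+Ch)b^2.$$
For small $h$, the first coefficient is below $1$ and the second is below $1+\varepsilon$.

For arbitrary $y$, apply this inequality to $y-H_0y\in F$. In both seminorms, use $|x+x'|^2\le(1+\nu)|x|^2+(1+1/\nu)|x'|^2$. Take $\nu>0$ so small that the two coefficients stay below $1$ and $1+\varepsilon$. The remaining terms are bounded by a constant times $|H_0y|^2$, which gives (8). ∎

## References

[1] X. He, W. Xue, X. Zhang, and H. Fang, "Distributed filtering for uncertain systems under switching sensor networks and quantized communications," *Automatica*, vol. 114, 2020. arXiv:1811.03438.

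[2] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. American Control Conference*, 1997.

[3] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

[4] X. He, W. Xue, and H. Fang, "Consistent distributed state estimation with global observability over sensor network," *Automatica*, vol. 92, 2018.

[5] Z. Hu, B. Chen, C. Sun, and L. Yu, "Covariance-intersection-based distributed Kalman filtering: Stability problems revisited," arXiv:2504.05681, 2025.

[6] Y. Ren, Z. Duan, P. Duan, and L. Shi, "On the effects and optimal design of redundant sensors in collaborative state estimation," arXiv:2306.09215, 2023.

[7] S. Trimpe and R. D'Andrea, "Event-based state estimation with variance-based triggering," *IEEE Trans. Automatic Control*, vol. 59, 2014.

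[8] G. Battistelli, L. Chisci, and D. Selvi, "A distributed Kalman filter with event-triggered communication and guaranteed stability," *Automatica*, vol. 93, pp. 75–82, 2018.

[9] X. He, C. Hu, Y. Hong, L. Shi, and H. Fang, "Distributed Kalman filters with state equality constraints: Time-based and event-triggered communications," *IEEE Trans. Automatic Control*, vol. 65, 2020. arXiv:1711.05010.

[10] A. Mustafa, M. Mazouchi, and H. Modares, "Secure event-triggered distributed Kalman filters for state estimation over wireless sensor networks," arXiv:1901.06746, 2019.

[11] D. Braess, "Über ein Paradoxon aus der Verkehrsplanung," *Unternehmensforschung*, vol. 12, 1968.

[12] Z. Artstein, "Uniform asymptotic stability via the limiting equations," *J. Differential Equations*, vol. 27, 1978.

[13] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automatic Control*, vol. 16, 1971.

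[14] C. Lech, "A note on recurring series," *Arkiv för Matematik*, vol. 2, pp. 417–421, 1953.

[15] R. M. Jungers, A. Kundu, and W. P. M. H. Heemels, "Observability and controllability analysis of linear systems subject to data losses," *IEEE Trans. Automatic Control*, vol. 63, pp. 3361–3376, 2018.

[16] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

[17] M. L. J. Hautus, "Controllability and observability conditions of linear autonomous systems," *Indagationes Mathematicae*, vol. 31, 1969.
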